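# Order and disorder of saddle-node loop bifurcations along the capacitance axis of planar neuron models

Claude

*Autonomous unpublished manuscript*

**Abstract.** How a neuron starts to fire depends on the relative speed of its voltage and gating dynamics. In the established picture, an increase in membrane capacitance leads through one big saddle-node loop bifurcation, one window of classical type-I onset, and one small saddle-node loop bifurcation. We ask how often these transitions can occur, and in which order. We consider planar conductance-based models that are linear in the gating variable, at the threshold current and above the Bogdanov-Takens capacitance. We prove that (i) one inequality between the nullclines, together with mild shape assumptions, enforces the established sequence whenever a saddle-node loop occurs at all. The textbook persistent-sodium plus potassium model satisfies it and has exactly one transition of each kind. We also prove that (ii) without the inequality, the onset types at any finite set of capacitances can be prescribed independently by a suitable choice of increasing activation curves. Hence the number of transitions is unbounded, even among models that are classical type-I neurons at some capacitance.

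## I. Introduction

The bifurcation at which a neuron begins to spike shapes its response to input and its tendency to synchronize. For type-I neurons it is usually a *saddle-node on an invariant cycle* (SNIC) bifurcation. At a *saddle-node loop* (SNL) bifurcation [1], it gives way to a *saddle homoclinic orbit* (HOM) bifurcation. Hesse, Schleimer and Schreiber [2] showed that this switch breaks the symmetry of the phase-response curve, and that it can be induced by the capacitance $C$. Temperature can induce it as well [3].

Much is known locally. The SNL point has been unfolded [1], as have related degenerate loops [4] and the codimension-three point from which SNL and Bogdanov-Takens (BT) bifurcations emerge [5,6]. The limit $C\to0$ is also understood [7]. The closest global statement is that of Ref. [2], which argues for the sequence

$$C_{\rm BT}<C_{\rm big\,SNL}<C_{\rm SNIC}<C_{\rm small\,SNL}.$$

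Here we ask whether this sequence is all that can happen. How many SNL points can the capacitance axis carry? Can a neuron that has left the SNIC window enter it again? To our knowledge, these questions have not been addressed.

The usual route to uniqueness is the theory of rotated vector fields [8], but $C$ does not rotate the vector field $F=(\dot v,\dot n)$. Lemma 1 of Ref. [2] (arXiv version) obtains a Melnikov integrand of fixed sign from the scalar product $F\cdot\partial_CF$. The separation of invariant manifolds is, however, governed by the wedge product [9], and $F\wedge\partial_CF=\dot v\dot n/C$ changes sign during a spike. We find a condition that fixes the sign of the integral, and we show that some condition is needed.

Sec. II defines the models and their onset types. Sec. III gives the ordering theorem, and Sec. IV shows that no ordering holds in general. The proofs are in Appendices A to C.

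## II. Conductance-based neuron model

### A. Reduction to two functions

We consider

$$C\dot v=I-I_{\rm f}(v)-g_{\rm K}n(v-E_{\rm K}),\qquad \tau(v)\dot n=n_\infty(v)-n. \tag{1}$$

Here $I_{\rm f}$ collects the leak and the instantaneous currents, all functions are smooth, and $\tau$ is positive and bounded. On $v>E_{\rm K}$, measure time in units of $\tau(v)$ and introduce $u\in\mathbb R$ by $du=dv/[g_{\rm K}\tau(v)(v-E_{\rm K})]$. This change does not involve $C$, and it gives

$$C\dot u=f(u)-n,\qquad \dot n=g(u)-n. \tag{2}$$

The graphs of $f=(I-I_{\rm f})/[g_{\rm K}(v-E_{\rm K})]$ and $g=n_\infty$ are the nullclines. With $z=\dot u$ and $h=g-f$,

$$\dot u=z,\qquad C\dot z=(f'-C)z-h. \tag{3}$$

We fix $I$ at threshold and translate the saddle-node to the origin, so that $f(0)=g(0)=0$. We assume:

**(H1)** $h'(0)=0$, $h''(0)<0$, and $b:=f'(0)>0$.

**(H2)** $f$ has a first positive zero $u_2$, $g>0$ on $(0,u_2]$, and $f$ is bounded below on $u\le0$.

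**(H3)** $h$ has a simple zero $u_1\in(0,u_2)$, is negative on $(-\infty,u_1)\setminus\{0\}$, and is positive on $(u_1,u_2]$.

These assumptions describe the usual geometry, in which an increasing activation curve touches an inverted-N nullcline once and crosses it once.

### B. Five onset types

The saddle-node has eigenvalues $0$ and $b/C-1$, so $C_{\rm BT}=b$. Throughout, $C>b$. Exactly one orbit $\Gamma$, the *spike*, then leaves the saddle-node.

If the downstroke of $\Gamma$ crosses $u=0$, let $a(C)>0$ be its speed there. Next, trace the left branch of the strongly stable manifold backward in time. If it reaches $u=0$, let $w(C)$ be its speed there, and otherwise set $w(C)=\infty$. There are five possibilities (Observation 1).

| Type | Condition | Fate of the spike |
|---|---|---|
| rebound | $a>w$ | passes around the saddle-node and fires again |
| big SNL | $a=w$ | returns along the left strongly stable branch |
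| SNIC | $a<w$ | returns along the center direction |
| small SNL | no crossing | returns along the right strongly stable branch |
| trapped | no crossing | never returns to $u=0$ |

In the generic unfolding of a big (small) SNL point, the rebound (trapped) side is where spiking begins at a big (small) HOM bifurcation [1,2].

## III. One inequality between the nullclines orders the SNL bifurcations

The decisive quantity is

$$G=g'f'-(g-f)f''. \tag{4}$$

It does not depend on $C$, and it has a simple meaning. At $C=0$, the slow flow along the voltage nullcline is $\dot u=h/f'$, and $G=f'^2\,[1+(h/f')']$. Thus $G\ge0$ says that this flow nowhere contracts faster than the gate relaxes at clamped voltage.

**Theorem 1.** *Assume (H1)–(H3).*

*(a) Let $G\ge0$ on $[0,u_2]$. Then either the spike is trapped for all $C>b$, or there is exactly one small SNL capacitance $C_{\rm small}>b$. In the latter case the spike is trapped exactly for $C>C_{\rm small}$.*

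*(b) Suppose that $C_{\rm small}$ exists and that also $G\ge0$ for $u\le0$. Then there is exactly one big SNL capacitance $C_{\rm big}>b$, and $C_{\rm big}<C_{\rm small}$. The type is rebound on $(b,C_{\rm big})$ and SNIC on $(C_{\rm big},C_{\rm small})$.*

*At these SNL points, the invariant manifolds cross with nonzero speed as $C$ varies.*

No separation of time scales is required. The key step of the proof (Appendix A) pairs the two passages of an orbit through each voltage near a turning point. Their contributions to the Melnikov integral can have opposite signs, but their sum is positive.

**Corollary.** *(i) The persistent-sodium plus high-threshold potassium model of Ref. [10], with the standard parameters given in Appendix C, has exactly one big and one small SNL capacitance above $C_{\rm BT}$. Its SNIC capacitances in this range form the interval between them.*

*(ii) The models $f=bu+u^2-u^3/3$, $g=bu+cu^2$ satisfy (H1)–(H3) and $G\ge0$ on $\mathbb R$ for all $b>0$ and $1/3\le c<1$.*

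## IV. Without the inequality, onset types can be prescribed

**Theorem 2.** *Let $0<C_1<\dots<C_p$, assign any of the five types to each $C_j$, and let $\varepsilon>0$. There is a model (1) with $\tau=1$,*

$$I_{\rm f}=g_{\rm L}(v-E_{\rm L})+g_{\rm Na}m_\infty(v)(v-E_{\rm Na}),\qquad E_{\rm K}<E_{\rm L}<E_{\rm Na},$$

*and smooth, strictly increasing $m_\infty,n_\infty:\mathbb R\to(0,1)$, with the following properties.*

*(a) At threshold it has an inverted-N nullcline and satisfies (H1)–(H3) with $b<C_1$. It has the assigned type at every $C_j$.*

*(b) $G\ge-\varepsilon$ on $[0,u_2]$.*

*(c) At some $C_0\in(b,C_1)$ it is a classical type-I neuron. Its type is SNIC. For every subthreshold current, all forward limit sets consist of fixed points, and the resting state is the only stable one. For all large currents, every orbit converges to a stable fixed point.*

Part (c) supplies assumptions (A1) and (A2) of Ref. [2], and the models also meet its shape assumptions (A3) and (A4). Those assumptions therefore do not determine the bifurcation sequence.

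For example, let the assigned types alternate between trapped and rebound. By Observation 2, each interval $(C_j,C_{j+1})$ then contains a small SNL point, a big SNL point and a SNIC window. Part (b) shows that the lower bound zero in Theorem 1(a) cannot be replaced by any negative number.

The construction (Appendix B) starts from the equality case $G=0$. For $g=f-uf'$, the line $z=-u$ is invariant *for every $C$*. It passes over the upper knee of the nullcline as a canard [11]. A perturbation of $g$ displaces this canard, to first order, by a Laplace transform evaluated at $1/C$. The displacements at different capacitances can therefore be tuned independently. Degenerate canards were used in a similar spirit to produce many limit cycles in Ref. [12].

## V. Discussion

Speeding up the gate by a factor is equivalent to multiplying $C$ by that factor. Both theorems therefore also apply to temperature, insofar as it acts on the gating rate. Under the hypotheses of Theorem 1(b), warming moves a neuron through the onset types in one direction only. Theorem 2 gives neurons in which warming removes the SNIC onset and restores it, as often as desired.

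Several restrictions should be kept in mind. We treat planar models that are linear in $n$, and we count SNL points only for $C>C_{\rm BT}$. We do not claim that $G\ge0$ is necessary for an individual model to be ordered. The activation curves in Theorem 2 are tailored rather than Boltzmann functions, and the SNIC windows may be narrow. Part (c) concerns $C_0$ only, so further attractors may exist at the $C_j$.

In summary, the sequence proposed in Ref. [2] holds, with uniqueness, under an inequality that can be checked from the nullclines. Without it, the onset types at finitely many capacitances do not constrain one another.

## Appendix A: Mathematical argument for the ordering

### 1. The separatrices

We use the standard local description of a nondegenerate saddle-node [1,9]. Its center and strongly stable manifolds are graphs $z(u;C)$, of class $C^2$ in $(u,C)$, with slopes $0$ and $b/C-1$ at the origin. The orbit $\Gamma$ is the center branch in $u>0$. Every orbit that converges to the origin, except the two strongly stable branches, arrives from $u<0$ tangent to $z=0$.

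An *upper* or *lower arc* is an orbit segment with $z>0$ or $z<0$. On an arc, with $W=C|z|$,

$$z'=-1+\frac{f'-h/z}{C},\qquad W'=\pm(f'-C)-\frac{Ch}{W}, \tag{A1}$$

where the plus sign belongs to upper arcs. Arcs cannot blow up over bounded intervals. By Eq. (3), $u$ has maxima only where $h>0$ and minima only where $h<0$.

**Observation 1** *The five types are exhaustive.* On the upper arc of $\Gamma$ we have $\frac{d}{dt}(e^tn)=e^tg>0$ while $u\le u_2$. Hence $f=n+Cz>0$, and the arc cannot reach $u_2$. It converges to $(u_1,0)$ or turns in $(u_1,u_2)$. The following lower arc crosses $u=0$, converges to the origin, converges to $(u_1,0)$, or turns in $(0,u_1)$. In the last case, the two arcs and a segment of the $u$-axis enclose the rest of the orbit, which is trapped.

Now consider the orbit through $(0,-\eta)$ with $\eta>0$. In $u<0$ we have $\frac{d}{dt}(Cz+Cu-f)=-h>0$. Its lower arc therefore turns at a point with

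$$|u|\le\eta+\big|\inf\nolimits_{u\le0}f\big|/C. \tag{A2}$$

If $\eta<w$, the next arc lies below the left strongly stable branch and converges along the center direction. If $\eta>w$, it lies above that branch and crosses $u=0$. ∎

**Observation 2** *Continuity and limits: The following hold without any assumption on $G$.*

*(i) The set $T$ of trapped capacitances is open and contains all large $C$.* A second turn persists under changes of $C$. Convergence to $(u_1,0)$ without a second turn means that this point is a stable node, and this also persists. For $C>\max_{[0,u_2]}f'$, the energy $Cz^2/2+\int_0^uh$ decreases from zero along $\Gamma$, which excludes a return to $u=0$.

*(ii) The function $a$ is $C^1$ on its open domain and tends to zero at a small SNL point.* The first claim follows from transversality. At a small SNL point, the lower arc that ends at $(0,-\eta)$ lies strictly below that of $\Gamma$ at $u=u_1/2$. This persists for nearby $C$, so $a<\eta$ there.

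*(iii) The function $w$ is continuous with values in $(0,\infty]$, and $C^1$ where finite.* It is positive because only $\Gamma$ leaves the origin. Finite values are covered by transversality. As $C$ approaches a point with $w=\infty$, the turning point disappears or tends to $-\infty$, so $w\to\infty$ by Eq. (A2).

*(iv) $w\to0$ as $C\downarrow b$.* Set $C=b+\sigma^2$, $u=\sigma^2U$, $z=\sigma^3Z$, and use the time $\sigma t$. As $\sigma\to0$, Eq. (3) tends to $\dot U=Z$, $b\dot Z=|h''(0)|U^2/2$. In this system, the orbit through $(0,-1)$ reaches $(0,1)$. Hence $w<\sigma^3$ for small $\sigma$. ∎

### 2. The sign of the Melnikov integral

Along an orbit segment, define

$$K=\exp\int(1-f'/C)\,dt,\qquad M=\int Kz\,(f'z-h)\,dt .$$

**Lemma 1** *The capacitance displaces an orbit by $M$: For a smooth family of orbits, written as graphs $z(u;C)$ near the ends of a segment,*

$$\big[Kz\,\partial_Cz(u;C)\big]_{\rm start}^{\rm end}=-M/C^2. \tag{A3}$$

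*An end at the origin, along $\Gamma$ or a strongly stable branch, contributes zero.*

Let $X$ be the vector field (3) and $V$ the derivative of the solution with respect to $C$ at fixed time. The variational equation gives

$$\tfrac{d}{dt}(K\,X\wedge V)=K\,X\wedge\partial_CX=-Kz(f'z-h)/C^2 .$$

On an arc, $X\wedge V=z\,\partial_Cz(u;C)$, which proves Eq. (A3).

At the origin $\partial_Cz\to0$, so it remains to bound $Kz$. We have $(\log|Kz|)'=-h/(Cz^2)$. This is bounded on the strongly stable branches. It is positive on the initial arc of $\Gamma$, so $Kz$ stays bounded there as $u\downarrow0$. ∎

**Lemma 2** *A turn contributes positively: Let two arcs $z_+>0>z_-$ meet at a turning point $u_*$. On an interval adjacent to $u_*$ where $h\ne0$ and $G\ge0$, their joint contribution to $M$ is $\int R\,du$ with $R>0$.*

Let $K_\pm$ be the values of $K$ on the two arcs, and set

$$P=K_+z_+-K_-z_-,\qquad J=K_+-K_-,\qquad \rho=\frac{K_+}{z_+}-\frac{K_-}{z_-}.$$

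Then $R=f'P-hJ$. Both $P$ and $\rho$ are positive, and the Cauchy-Schwarz inequality gives $\rho P\ge(K_++K_-)^2>J^2$. Eq. (A1) yields $P'=-h\rho/C$ and $J'=(1-f'/C)\rho$. The capacitance thus cancels from

$$R'=f''P-h'J-h\rho .$$

As $u\to u_*$, we have $P,J,R\to0$ and $\rho\to\infty$, so $-hR'>0$ nearby. The arcs lie to the left of $u_*$ if $h>0$ and to the right if $h<0$. In both cases, $R$ increases from zero as we move away from $u_*$.

At any further zero of $R$ we have $hJ=f'P$, and therefore

$$-hR'=GP+\frac{h^2}{P}\,(\rho P-J^2)>0 .$$

So $R$ would again be increasing away from $u_*$. This is impossible at the first such zero. ∎

**Lemma 3** *The remaining arcs contribute positively: Suppose that $G\ge0$ on $[0,u_1]$ and that $\Gamma$ is not trapped. Then the integrand of $M$ is positive on the first two arcs of $\Gamma$ over $(0,u_1)$.*

The integrand is $Kz^2r$ with $r=f'-h/z$. Near $u=0$ we have $r>0$, because $r>f'$ on the upper arc and $r\to b$ on the lower arc. Using $z'=-1+r/C$ and $1/z=(f'-r)/h$, we find

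$$r'=-\frac Gh+r\left[\frac{h'+2f'-r}{h}+\frac{h}{Cz^2}\right].$$

The bracket is continuous on $(0,u_1)$ and $-G/h\ge0$, so $r$ stays positive. ∎

### 3. Construction of the bifurcation sequence

**Lemma 4** *The bifurcation sequence: Theorem 1 holds.*

(a) By Lemmas 2 and 3, $M>0$ on every small SNL loop. Let $z_\Gamma$ and $z_s$ be the values at $u=u_1/2$ of the lower arc of $\Gamma$ and of the right strongly stable branch. Eq. (A3) gives $Kz\,\partial_C(z_\Gamma-z_s)=-M/C^2$. Since $z<0$, it follows that $\partial_C(z_\Gamma-z_s)>0$.

Hence the domain of $a$ lies immediately to the left of each small SNL point, and $T$ lies immediately to the right. These two sets are open and disjoint, and they cover all other capacitances. An interval between consecutive small SNL points would meet both, contradicting its connectedness. So there is at most one such point. If there is none, Observation 2(i) gives $T=(b,\infty)$.

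(b) Apply Eq. (A3) to $\Gamma$ up to its crossing of $u=0$. This gives $Kaa'=-M/C^2$, so $a'<0$ on $(b,C_{\rm small})$.

Now apply it to the orbit from $(0,-w)$ to the origin. This gives $Kww'=M/C^2$, and $M>0$ by Lemma 2. So $w'>0$ wherever $w$ is finite. By continuity, $w$ remains infinite once it is infinite.

By Observation 2, $a>w$ near $b$ and $a<w$ near $C_{\rm small}$. Hence $a-w$ has exactly one zero, and that zero is simple. ∎

## Appendix B: Construction of neurons with prescribed onset types

In this appendix the origin is placed differently, and the saddle-node will lie at some $u_0<0$. Translating $u$ and $n$, or scaling them by a common factor, leaves $C$, $G$ and the types unchanged. Vectors carry the maximum norm.

### 1. The upper part of the nullclines

For $k\ge3$, choose a smooth $f$ on $u\ge0$ with $f(0)=0$, $f'=k$ on $[0,1]$, $f''<0$ on $(1,\infty)$, and $f'=3-u$ on $[2,\infty)$. Let $g=f-uf'+\psi$.

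**Observation 3** *An invariant line for all capacitances.* With $\xi=u+z$, direct calculation gives

$$\dot u=\xi-u,\qquad C\dot\xi=f'\xi-\psi,\qquad G=\psi'f'-\psi f''. \tag{B1}$$

Moreover, $h=\psi-uf'$ and $g'=\psi'-uf''$. The line $\xi=0$ is invariant wherever $\psi=0$. On $u\ge2$, Eq. (B1) does not involve $k$.

**Lemma 5** *The displacements are independent: There are $d,\eta>0$ and a family $\psi=\psi_0+\sum_{i=1}^p\alpha_i\psi_i$, supported in $(2,4)$, with the following property. For $|\alpha|\le d$ and $C=C_j$, every lower arc with $|\xi(4)|\le\eta$ reaches $u=2$ with $|\xi(2)-\alpha_j|\le d/2$.*

Lower arcs obey $C\xi'=(\psi-f'\xi)/(u-\xi)$, which is regular near $\xi=0$ on $[2,4]$. For $\xi(4)=0$, the derivative of $\xi(2)$ with respect to $\psi$, at $\psi=0$, is the functional

$$\psi\mapsto-\frac1C\int_2^4\psi(u)\,e^{\Theta(u)/C}\,\frac{du}{u},\qquad \Theta(u)=\int_2^u\frac{f'(s)}s\,ds .$$

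On $(2,5/2)$, $\Theta$ is strictly increasing, so the functions $e^{\Theta/C_j}$ are linearly independent. Choose $\psi_1,\dots,\psi_p\in C_c^\infty(2,5/2)$ dual to the $p$ functionals. For $\psi_0=0$ and $\xi(4)=0$, this gives $\xi(2)=\alpha_j+O(|\alpha|^2)$.

Take $d$ so small that this error is at most $d/4$. Then take $\eta$ and $\psi_0\in C_c^\infty(5/2,7/2)$, with $\psi_0(3)>0$, so small that they add at most $d/4$. ∎

We choose $d$ and $\psi_0$ small enough that $g'>0$, $h'>0$ and $G\ge-\varepsilon$ on $[2,4]$. The zero $u_1$ of $h$ then lies in $(5/2,3)$ and does not depend on $\alpha$.

**Lemma 6** *The spike lands near the line: For large $k$, all $C_j$ and all $|\alpha|\le d$, every orbit that crosses $u=1/2$ with $z>0$ returns to $u=4$ on its next lower arc with $0<\xi\le\eta$.*

On $[1/2,2]$ we use only that $h<0$. Eq. (A1) then gives $z(2)\ge k/(2C)-3/2$. On compact subsets of $u\ge2$, $z'$ is bounded independently of $k$ while $z\ge1$. On $u\ge4$ we have $z'\le-1$. The arc therefore turns at some $u_*$, and $u_*\to\infty$ uniformly as $k\to\infty$.

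For $u\ge4$, $\xi$ remains positive, and on the lower arc

$$(\log\xi)'=\frac{u-3}{C(u-\xi)}\ge\frac1{4C}.$$

Hence $\xi(4)\le u_*e^{-(u_*-4)/(4C)}\to0$. ∎

Fix such a $k$ and some $u^\dagger\in(u_1,3)$. Set

$$\Delta=f(u^\dagger)-f(u_1),\quad H=1+\max_{|\alpha|\le d}\max_{[0,3]}|h|,\quad A=3+\frac5{C_1},\quad L=1+C_pA^2 .$$

Choose $C_0>0$ with

$$C_0<\min\Big\{C_1,\ f'(u^\dagger),\ \frac1{64L},\ \frac1{8H}\Big\},\qquad C_0\Big(5+\frac{8H}\Delta\Big)<\frac\Delta2, \tag{B2}$$

and put $b=C_0/4$.

### 2. The lower part of the nullclines

Choose smooth functions $\hat f(U),\hat g(U)$, with $\hat g'>0$ for $U<1$, as follows.

- For $U\le0$, $\hat f=bU+U^2/2$ and $\hat g>-2L$. Also $\hat g=bU$ on $[-1,0]$, and $\hat g(-2)=-L$.
- On $[0,1]$, $\hat f'$ increases from $b$ to $k$, and $\hat g'$ decreases from $b$ to $0$.
- For $U\ge1$, $\hat f'=k$ and $\hat g'=0$.

This pair has a saddle-node at $U=0$ that satisfies (H1), and $\hat h=\hat g-\hat f$ is negative elsewhere. Write $s=-U$.

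**Lemma 7** *Rebound is possible at each $C_j$ but not at $C_0$: For this pair, $w(C_j)<\infty$ for $j\ge1$. At $C_0$, orbits cross the curve $z=\beta(s):=s/2+s^2/(4C_0)$, $s>0$, only downward.*

We have $|\hat h|=s^2/2$ for $0\le s\le1$, $|\hat h|\le s^2/2+2L$ for $s\ge1$, and $|\hat h|\ge L$ for $s\ge2$. Upper arcs obey $dz/ds=1+(s-b)/C-|\hat h|/(Cz)$.

At $C_j$, the left strongly stable branch thus has $z\le A$ for $s\le3$. If it extended to $s=3$, then $z(3)\le A-L/(C_jA)<0$. So it turns earlier, and $w(C_j)<\infty$.

At $C_0$, on the curve, $C_0\frac{d}{dt}(z-\beta)=|\hat h|-(C_0/4+s/2)\beta$. By the inequality of arithmetic and geometric means and Eq. (B2),

$$\Big(\frac{C_0}4+\frac s2\Big)\beta=\frac{5s^2}{16}+\Big(\frac{C_0s}8+\frac{3s^3}{32C_0}\Big)+\frac{s^3}{32C_0}>\frac{s^2}2+\frac{s^3}{32C_0}\ge|\hat h|. \qquad ∎$$

For $U\ge1$ we have $\hat f=\hat g(1)+k(U-\nu)$ with some $\nu\in(0,1)$. For small $\delta>0$, define $f$ and $g$ on $u\le\delta$ by

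$$f=\delta\,[\hat f(\nu+u/\delta)-\hat g(1)],\qquad g=\delta\,[\hat g(\nu+u/\delta)-\hat g(1)].$$

They join the upper part smoothly, and the saddle-node lies at $u_0=-\nu\delta$.

**Lemma 8** *All types are attained: For small $\delta$, some $\alpha$ gives the assigned type at every $C_j$.*

At $C_j$, continue the right and the left strongly stable branch backward to $u=2$. They arrive on lower arcs, with $\xi$-values $\xi_j^{\rm small}>\xi_j^{\rm big}$ that do not depend on $\alpha$. At $u=\delta$ their $\xi$-values are $O(\delta)$, by scaling. On $[\delta,2]$, Eq. (B1) shows that $|\xi|$ does not increase with $u$. Fix $\delta<1/2$ so small that all $\xi_j^{\rm small},\xi_j^{\rm big}$ lie in $(-d/2,d/2)$ and that $|h|<H$ on $[u_0,3]$.

So far, $g'>0$ except on $[u_0+\delta,1]$. Add to $g$ a small function with compact support in $(u_0,2)$ and positive derivative on that interval. This makes $g'>0$ everywhere. It preserves the bounds just obtained, as well as $h<0$ on $(u_0,2]$ and $h'<0$ on $(u_0,1]$. Before the addition, $G\ge0$ on $[u_0,2]$ and $G=0$ on $[4,\infty)$. So we may keep $G\ge-\varepsilon$ on $u\ge u_0$.

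Let $\Xi_j(\alpha)$ be the value of $\xi$ at which the lower arc of $\Gamma$ crosses $u=2$ for $C=C_j$. By Lemmas 5 and 6, $\Xi$ is continuous and $|\Xi(\alpha)-\alpha|\le d/2$. The five types correspond to the five positions of $\Xi_j$ relative to $\xi_j^{\rm big}<\xi_j^{\rm small}$.

Choose $\theta_j\in(-d/2,d/2)$ in the assigned position. The map $\alpha\mapsto\alpha-\Xi(\alpha)+\theta$ sends the cube $|\alpha|\le d$ into itself. By Brouwer's theorem it has a fixed point, and there $\Xi(\alpha)=\theta$. ∎

### 3. The conductance-based model

**Lemma 9** *The nullclines can be realized by ionic currents: Theorem 2(a) and (b) hold.*

Choose $u_R>u_2$, and $n_0,\kappa>0$ with $0<n_0+\kappa g<1$ on $u\le u_R$. Write the gating variable of Eq. (1) as $n=n_0+\kappa\tilde n$, where $\tilde n$ is that of Eq. (2). Let $N$ bound $|\tilde n|$ for $0\le n\le1$, and put $\iota_*=N+\max_{[u_0,u_R]}f$. Choose $u_L<u_0-3\delta$ with $f(u_L)>N+2\iota_*$.

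On the *window* $[u_L,u_R]$, set

$$x=v-E_{\rm K}=e^{\lambda u},\quad g_{\rm K}=\lambda/\kappa,\quad n_\infty=n_0+\kappa g,\quad Q:=-I_{\rm f}=g_{\rm K}x\,(n_0+\kappa f).$$

At $I=0$, Eq. (1) then reduces to the system constructed above. The steady-state current $I_\infty=g_{\rm K}xn_\infty-Q$ equals $\lambda xh$. Take $\lambda>0$ so small that:

- $x$ varies by at most a factor of two over the window;
- $Q_v=f'+O(\lambda)$ is negative at both ends and less than $C_0$ on $[u_L,u_0]$;
- $h'+\lambda h>0$ on $[u_L,u_0)$, which is possible because $\hat h'\ge s/2$;
- $\lambda z<1$ on the rescaled curve $z=\delta\beta$ within the window.

Choose $E_{\rm L}$ between $E_{\rm K}$ and the window, and $E_{\rm Na}$ above the window. For large $g_{\rm L}$, the function $\mu=[Q+g_{\rm L}(v-E_{\rm L})]/(E_{\rm Na}-v)$ is positive with positive derivative on the window. In terms of $\mu$,

$$Q_v=-g_{\rm L}-\mu+\mu_v(E_{\rm Na}-v),$$
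$$xQ_v-Q=-g_{\rm L}(E_{\rm L}-E_{\rm K})-\mu(E_{\rm Na}-E_{\rm K})+x\mu_v(E_{\rm Na}-v).$$

Both expressions are negative at the ends of the window, and only their last terms can be positive.

Extend $\mu$ and $n_\infty$ smoothly to $\mathbb R$, with positive derivatives that drop to very small values just outside the window and then decay exponentially. Outside the window we then have $Q_v<0$ and $dI_\infty/dv>0$, and $Q/x$ decreases for $x>0$. Finally, write $\mu=g_{\rm Na}m_\infty$ with $g_{\rm Na}>\sup\mu$.

The nullcline has an inverted-N shape, and (H1)–(H3) hold. The orbit segments that determine the types at the $C_j$ lie in the window, so these types are unchanged. ∎

**Lemma 10** *The neuron is classical at $C_0$: Theorem 2(c) holds.*

Every forward orbit is bounded and enters the strip $0<n<1$, so we work there. Let $C=C_0$ and $I\le0$, and let $v_0$ be the voltage at $u_0$. In the window, the current replaces $f$ by $f-\iota$, where $\iota=|I|/(\lambda x)$. Thus $f'$ becomes $f'+\lambda\iota\ge f'$, and $h$ becomes $h+\iota$. We need three facts.

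*(1) An orbit that crosses $u_0$ leftward never returns to $u>u_0$.* If $\iota>\iota_*$ throughout the window, then $\dot v<0$ for all $v\ge v_0$. Otherwise $\iota\le2\iota_*$, so $\dot v>0$ at $u_L$ and the orbit stays in the window. It also stays below the curve of Lemma 7, because the current adds only the term $\iota(\lambda z-1)\le0$ to $C_0\dot z$.

*(2) An orbit that reaches $u\ge u^\dagger$ later crosses $u_0$.* There are no fixed points or minima of $u$ beyond $u_1$, so it comes back on a lower arc. Eq. (A1) gives $W(u_1)\ge\Delta-C_0$. On $[u_0,u_1]$, whose length is less than 4, we have $W'\le C_0(1+2H/\Delta)$ while $W\ge\Delta/2$. By Eq. (B2), $W$ stays above $\Delta/2$.

*(3) An upper arc that starts from $z=0$ at $u_-\in[u_0,1/2)$ reaches $u^\dagger$.* At $u_-$ we have $h+\iota\le0$. Hence $\iota\le H$ on $u\ge u_-$, and $h+\iota<0$ on $(u_-,1]$. Eq. (A1) gives $W(1)\ge(k-C_0)/2\ge1$. On $[1,u^\dagger]$ it gives $WW'\ge-2C_0H$, so $W^2\ge1-8C_0H>0$.

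For $I=0$, these facts show that $\Gamma$ crosses $u_0$ and converges to the saddle-node below the curve of Lemma 7. That curve has slope $1/2$ in $s$ at the saddle-node, whereas the strongly stable branch has slope $3/4$. So the type is SNIC.

For $I<0$, fact (1) shows that each orbit eventually stays on one side of $v_0$. On $v\le v_0$, the divergence $(Q_v-g_{\rm K}n)/C_0-1$ is negative and $I_\infty$ increases. This side contains exactly one fixed point, a sink. By the Poincaré-Bendixson theorem, every orbit that stays there converges to it.

Consider an orbit that stays in $v>v_0$. By facts (2) and (3), either $v$ is eventually monotone, or the orbit eventually stays in $1/2\le u\le u^\dagger$. In that strip, the energy $C_0z^2/2+\int(h+\iota)\,du$ increases wherever $z\ne0$. In both cases the limit set consists of fixed points. All fixed points with $v>v_0$ lie in $(u_0,u_1)$. They are saddles on $(u_0,1]$ and have positive trace on $[1,u_1)$, so none is stable.

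For large $I$, all orbits move to voltages above the window. There the divergence is negative and $I_\infty$ increases, so they converge to a unique sink. ∎

## Appendix C: The inequality in two standard model classes

### 1. Cubic and quadratic nullclines

Assumptions (H1)–(H3) hold with $u_1=3(1-c)$. With $\gamma=1+c\in[4/3,2)$,

$$G=b^2+bu(2\gamma-u)+u^2D,\qquad D=\tfrac23(u-2)^2+2(\gamma-\tfrac43).$$

For $0\le u\le2\gamma$, all terms are nonnegative. Elsewhere it suffices that the discriminant in $b$ is nonpositive, that is, $(u-2\gamma)^2\le4D$. For $u>2\gamma$, this follows from $0<u-2\gamma<u-2$. For $u<0$, it reads $u^2+4\gamma|u|+4\gamma^2\le\frac83u^2+\frac{32}3|u|+8\gamma$, which holds term by term.

### 2. The persistent-sodium plus potassium model

The model [10] has $\tau=1$, $g_{\rm K}=10$, $E_{\rm K}=-90$, and

$$Q:=I-I_{\rm f}=I-8(v+80)+20m(60-v),$$
$$m=\frac1{1+e^{-(v+20)/15}},\qquad n_\infty=\frac1{1+e^{-(v+25)/5}} .$$

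Let $x=v+90$. After scaling $u$ and $n$ by 10, and up to translations, $u=\log x$, $f=Q/x$ and $g=10n_\infty$. Primes still denote $u$-derivatives, so $f'=Q_v-f$, $f''=xQ_{vv}-f'$ and $g'=xg_v$. Therefore

$$G=f'\,(xg_v+h)-h\,xQ_{vv}. \tag{C1}$$

Write $Q_{vv}=AB$ with $A=20m_v$ and $B=(1-2m)(60-v)/15-2$. The functions $A$ and $g_v$ are unimodal, with maxima at $-20$ and $-25$. The function $B$ decreases for $v\le-20$ and is convex on $[-20,60]$. The bounds below follow from these facts and the rounded values in the table, in which $I=4.5$.

| $v$ | $Q$ | $Q_v$ | $A$ | $B$ | $g$ | $g_v$ |
|---|---|---|---|---|---|---|
| −64 | 1.815 | −1.078 | .0640 | 5.431 | .00410 | .00082 |
| −61 | 0.204 | 0.025 | .0764 | 5.082 | .00746 | .00149 |
| −60 | 0.426 | 0.420 | .0810 | 4.960 | .00911 | .00182 |
| −50 | 26.75 | 5.015 | .1400 | 3.585 | .0669 | .0133 |
| −40 | 101.7 | 9.840 | .2201 | 1.885 | .474 | .0904 |
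| −31 | 203.0 | 12.11 | .2922 | 0.130 | 2.315 | .356 |
| −25 | 274.1 | 11.21 | .3242 | −1.064 | 5 | .5 |
| −20 | 324.5 | 8.667 | .3333 | −2 | 7.311 | .393 |
| −15 | 358.4 | 4.667 | .3242 | −2.826 | 8.808 | .210 |
| −10 | 369.6 | −0.294 | .2989 | −3.500 | 9.526 | .0904 |
| 0 | 314.2 | −10.62 | .2201 | −4.331 | 9.933 | .0133 |
| 10 | 165.3 | −18.62 | .1400 | −4.539 | 9.991 | .00182 |
| 20 | −47.5 | −23.46 | .0810 | −4.320 | 9.999 | .00025 |

All intervals below refer to $v$.

**The shape assumptions hold.** Let $q=xh=xg-Q$. On $[-64,-50]$ we have $(xg)_{vv}\le10g_v<0.14<Q_{vv}$, so $q$ is strictly concave. The table gives $q(-61)\approx0.012$, $q_v(-61)\approx0.025$ and $q_v(-60)<0$. The saddle-node thus lies at some $v_0\in(-61,-60)$, with threshold current in $(4.5,4.54)$. We use this current from now on.

For $v\le-64$, we have $f>0.069$ and $g+xg_v<0.03$. On $[-50,-40]$, $Q>26.7>xg$. On $[-40,-31]$, both $Q$ and $xg$ are convex, and the tangent to $Q$ at $-40$ lies above $xg$ at both ends. So $h<0$ on all three ranges. On $[-31,20]$, $q_v=g+xg_v-Q_v>0$, and $q(-25)>0$. Finally, $f(20)<0<f(v_0)$. This gives (H1)–(H3), with $u_2$ below $v=20$.

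**The inequality $G\ge0$ holds for $v\le20$.**

- *For $v\le-64$*, we have $f'<0$, $xg_v+h<0$ and $Q_{vv}>0$. Both terms of Eq. (C1) are positive.
- *On $[-64,-40]$*, $xQ_{vv}>Q_v$, so $f''>0$ and $G\ge0$ wherever $f'\ge0$. Points with $f'<0$ lie in $[-64,v_0)$ and have $f''\ge8$. On $[-64,v_0]$ we have $h'\ge0$ and $-h''\le f''<15$, so $h'^2\le30|h|$. Where $f'<0$, also $h'^2=(g'+|f'|)^2\ge4g'|f'|$. Together these give $|h|f''\ge g'|f'|$.
- *On $[-40,-31]$*, $|h|<f<4.1<xg_v$, $f'>0$ and $Q_{vv}>0$. Both terms are positive.
- *On $[-31,-25]$*, $f'>6.5$, $|h|<2.4$, $xg_v>20.9$ and $|Q_{vv}|<0.35$. So $G>120-55$.
- *On $[-25,20]$*, $h>0>Q_{vv}$ and $Q<372$. It suffices that $x|Q_{vv}|\ge(f-Q_v)(1+xg_v/h)$. On the six successive table intervals, the left side is at least $0,45,63,61,54,34$. The right side is at most $0,7,29,41,27,26$.

**The spike is not always trapped.** Take $C=0.06$, which exceeds $b<0.055$, and use Eq. (A1). The upper arc of $\Gamma$ has $W>3.3$ at $v=-31$. On $[-31,-20]$, whose $u$-length is below $0.2$, it satisfies $WW'>-0.45$. So it passes $v=-20$.

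The lower arc then has $W>0.4$ at $v=-25$. On $[-50,-25]$ we have $f'>4.3$ and $|h|<4.1$, so $W$ grows as $v$ decreases. On $[v_0,-50]$, whose $u$-length is below $0.33$, we have $f'>0$ and $|h|<0.7$. There $W'\le0.27$ while $W\ge0.2$. Hence $\Gamma$ crosses $v_0$, and Theorem 1 gives part (i) of the Corollary. ∎
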